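# Nearly Linear-Time Estimation and the Memory Cost of Oracle Inference for Multiple Change Points in High-Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much computation is needed to find and to date multiple change points in $n$ observations from $p$-dimensional Gaussian graphical models. Suppose that segments have length at least $L$, and that each change moves at most $k$ entries of the precision matrix, by $\Delta$ in Frobenius norm. For every budget $S\ge\max(p,k)$ we give an algorithm that fits no graph and uses time $nS$ and memory $S$, up to logarithms. It finds all change points once $L\Delta^2\gtrsim k\log(np)+p^2/S$, and dates each with error of order
$$\frac1{\Delta^2}\Big(1+\frac{kp^2}{SL\Delta^2}\Big).$$
For graphs of bounded degree, the minimax detection threshold is thus reached, within one logarithm, in time nearly linear in the size of the data. For polynomially small jumps we prove that this error is optimal, up to logarithms, among all algorithms with the same memory, even with unlimited time and polylogarithmically many passes. Oracle accuracy therefore requires $SL\Delta^2\gtrsim kp^2$, up to logarithms. Above this boundary we attain the oracle limit law.

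**Keywords:** Graphical models, Change point localization, Sketching, Memory lower bounds.

## 1 Introduction

A Gaussian graphical model (GGM) represents the conditional dependence among $p$ variables by the nonzero entries of a precision matrix. In long records from finance or biology, this network seldom stays fixed. We consider independent observations
$$X^t\sim N\big(0,\Omega(j)^{-1}\big),\qquad \eta_{j-1}<t\le\eta_j,\quad j=1,\dots,K+1,\tag{1.1}$$
where $K$ and $0=\eta_0<\dots<\eta_{K+1}=n$ are unknown. Put $\Sigma(j)=\Omega(j)^{-1}$, $\Theta_j=\Omega(j)-\Omega(j+1)$ and $\Delta_j=\|\Theta_j\|_F$. Segments have length at least $L$, and each $\Theta_j$ has at most $k$ nonzero entries. We ask three questions. (a) **Detection**: can the changes be found in about the time needed to read the data? (b) **Localization**: how accurately can they be dated with given resources? (c) **Inference**: what resources are needed to match an oracle that knows the precision matrices?

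Our starting point is the work of Wang, Liu, Zhang and Liu, cited below as WLZL. They measure a jump by $\psi_j^2$, the squared change of the nodewise regression coefficients averaged over the $p$ nodes. Assuming $L\psi_j^2\gtrsim s_*\log^{1+\xi}(p\vee n)$, where $s_*$ is their sparsity parameter, they obtain the error $O_P(\psi_j^{-2})$ and a limit law. Their two algorithms need on the order of $n^2$ and at least $n\log n$ graph fits, and they name the balance between accuracy and computation as a central goal. Related procedures are due to Kolar and Xing (2012), Gibberd and Roy (2017) and Kaul et al. (2023).

Work on speed has mostly reduced the number of fits, or of iterations per fit (Bybee and Atchadé, 2018; Kovács et al., 2020; Li et al., 2023). A single fit still handles all $p^2$ pairs of nodes, as does entrywise screening (Dette et al., 2022). Frobenius-norm tests (Li and Chen, 2012; Cai and Ma, 2013) need a covariance or Gram matrix, at cost $np\min(p,L)$ by ordinary multiplication.

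In computer science, Pagh (2013) and Valiant (2015) find large correlations without forming the covariance matrix. Dagan and Shamir (2018) determined the tradeoff between memory and sample size for identifying one weakly correlated pair; see also Braverman et al. (2016). These results do not determine the accuracy of dating. A date is a single number, and an algorithm might estimate it by pooling evidence from many edges without identifying any of them.

Our contributions are as follows.

(1) **Algorithm.** We estimate all change points in time $\widetilde O(np)$. Under bounded eigenvalues, our signal condition is implied by that of WLZL and our error is of no larger order than theirs. The graphs themselves may be dense. To our knowledge, no nearly linear-time method had such a guarantee.

(2) **Optimal tradeoff.** We give a localization rate for every budget. For $k\le S$ and small jumps, we match it up to logarithms by an unconditional lower bound for multi-pass algorithms with bounded memory. This is our main theorem. It separates detection from dating: when $k\asymp p$ and the signal is near the detection threshold, linear memory suffices to detect, while oracle accuracy needs nearly quadratic memory.

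(3) **Inference.** We give finite-sample confidence intervals at every budget. We also attain the oracle limit law under a condition that the lower bound shows to be necessary up to logarithms.

Section 2 describes the methods, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices. The paper is theoretical and reports no experiments.

We use the following notation. Put $\zeta=\log(np)$; $\widetilde O$ hides powers of $\zeta$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ denote the Euclidean or Frobenius norm, the operator norm and the largest absolute entry. The matrix $D_U$ agrees with $D$ on the set $U$ and is zero elsewhere. Constants $c,C$ depend at most on the eigenvalue bound $M$ of Section 3.1 and may change from line to line.

## 2 Methodology

### 2.1 Sketched Search for Changed Entries

Let $\widehat D=\sum_iu_iv_i^\top$ be a $p\times p$ matrix presented through its rank-one terms, such as a difference of sample covariance matrices. Let $\mathcal B$ be the least power of two exceeding $C_1S\zeta^3$, where $C_1$ is a large constant.

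**Algorithm 1: SEARCH$(\widehat D,\lambda,S)$.** For each $r=1,2,4,\dots,\mathcal B$, run $\lceil C_1\zeta\rceil$ independent copies of items 1–3, all during one reading of the data.

1. Give each row $a$ a color $\chi(a)\in\{1,\dots,r\}$, a position $\phi(a)$ modulo $\mathcal B/r$ and a sign $\sigma(a)$. Give each column $b$ such labels $\chi'(b),\phi'(b),\sigma'(b)$. All labels are uniform and independent. Entry $(a,b)$ is *sampled* if $\chi(a)=\chi'(b)$. It then lies in the cell $(\chi(a),\phi(a)+\phi'(b))$.
2. For each cell, each binary digit of the address $(a,b)$ and each value of that digit, sum $\sigma(a)\sigma'(b)\widehat D_{ab}$ over the entries of the cell with that digit value.
3. Each cell proposes an address, choosing for every digit the value whose sum is larger in modulus.
4. In a second reading, compute $\widehat D$ at all proposed addresses.

**Output:** the sparse matrix $W$ of the computed entries that exceed $2\lambda$ in modulus.

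A rank-one term contributes to each family of sums in item 2 through $r$ cyclic convolutions of length $\mathcal B/r$. For $S\ge p$, the fast Fourier transform gives time $\widetilde O(S)$ per term and memory $\widetilde O(S)$.

**Remark 2.1.** The convolution is from Pagh (2013), digitwise decoding from Cormode and Muthukrishnan (2005), and subsampling at geometric rates from Indyk and Woodruff (2005). Sampling by colors keeps the convolution structure and is pairwise independent over entries. It lets the search find some changed entries even when the budget is too small to recover the whole change.

### 2.2 Two-step Estimation and Oracle Refinement

Put $w=\lfloor L/6\rfloor$ and $\lambda=C_0\sqrt{\zeta/w}$, with $C_0$ large. Let $\widehat\Sigma_i$ be the average of $X^t(X^t)^\top$ over the block $I_i=((i-1)w,iw]$.

**Step 1: Detection.** For $i=2,3,\dots$, run SEARCH on $\widehat\Sigma_{i+1}-\widehat\Sigma_{i-1}$. A nonzero output is an *alarm*. After an alarm, perform Step 2 and resume at $i+3$.

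**Step 2: Localization.** Put $\widehat\Sigma_-=\widehat\Sigma_{i-2}$ and $\widehat\Sigma_+=\widehat\Sigma_{i+3}$. Let $W$ be the output of SEARCH on $\widehat\Sigma_+-\widehat\Sigma_-$. Report
$$\widehat\eta=\mathop{\arg\min}_{(i-2)w<u\le(i+2)w}\ \sum_{t=(i-2)w+1}^{u}y_t,\qquad y_t=\Big\langle W,\ X^t(X^t)^\top-\frac{\widehat\Sigma_-+\widehat\Sigma_+}2\Big\rangle.\tag{2.1}$$
Projection on an independently estimated direction follows Wang and Samworth (2018).

**Step 3 (optional): Oracle refinement.** This step solves the differential network equation of Zhao et al. (2014) by sketched descent. Split each of $I_{i-2}$ and $I_{i+3}$ into $q+1$ equal parts, and set $\widehat\Theta_0=0$. In round $v=0,\dots,q-1$, use a fresh part of each block to form
$$\widehat D_v=\widehat\Sigma_+-\widehat\Sigma_--\operatorname{avg}\,(x^\top\widehat\Theta_vx')\,xx'^\top,$$
where the average is over disjoint consecutive pairs $(x,x')$ in the left part. Let $W_v$ keep the $2^vk$ largest entries, in modulus, of SEARCH$(\widehat D_v,\lambda\sqrt{q+1},2^qS)$. Set $\widehat\Theta_{v+1}=\widehat\Theta_v+W_v/(2M^2)$.

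Finally compute $\widehat\Sigma_\pm$ from the unused parts and take $W=\widehat\Theta_q/2$. Let $\check\eta$ be given by (2.1), and put $\widehat{\mathcal I}=\langle W,\widehat\Sigma_+-\widehat\Sigma_-\rangle$.

## 3 Theoretical Properties

### 3.1 Basic Assumptions

**Assumption A.** The eigenvalues of each $\Sigma(j)$ lie in $[1/M,M]$, where $M\ge2$.

**Assumption B.** Every segment has length at least $L$.

**Assumption C.** Every $\Theta_j$ has at most $k\le p^2$ nonzero entries.

Steps 1 and 2 use $M$ and $L$, but not $k$, $K$ or $\Delta_j$.

An **$(S,\ell)$-algorithm** has a head that sits at one time index, sees the observation there, and holds a state of $S$ bits. It computes a new state, may append to a write-only output, and then moves to an adjacent index or halts. The rule is an arbitrary measurable function of the state, the index, the observation and a freely accessible random seed. No gap between adjacent indices is crossed more than $\ell$ times. This covers every streaming algorithm with $\ell/2$ passes, whatever its running time.

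### 3.2 Main Result I: Estimation of Change Points

Let $W_j$ be the matrix used in Step 2 at the $j$th alarm. Define
$$\nu_j=\frac{\min(\|W_j\|^2,\|W_j\|)}{128M^2},\qquad \varepsilon_j=\frac1{\Delta_j^2}\Big(1+\frac kS+\frac{kp^2}{SL\Delta_j^2}\Big).$$

**Theorem 3.1. (Estimation at every budget)** Suppose that Assumptions A–C hold, $S\ge p$, $L\ge C\zeta$, and
$$L\Delta_j^2\ge C\,(k\zeta+p^2/S)\quad\text{for all }j\le K.\tag{3.1}$$
Steps 1–2 form an $(\widetilde O(S),O(1))$-algorithm with running time $\widetilde O(nS)$. There is an event $\mathcal A$ of probability at least $1-1/(np)$ such that

(1) on $\mathcal A$, $\widehat K=K$ and $\|W_j\|^2\ge c/\varepsilon_j$ for all $j$;

(2) $\mathbb P(\mathcal A,\ \nu_j|\widehat\eta_j-\eta_j|\ge x)\le4e^{-x}$ for all $j$ and $x>0$.

Since errors are integers, $|\widehat\eta_j-\eta_j|=O_P(\varepsilon_j)$. The computable intervals $\widehat\eta_j\pm\nu_j^{-1}\log(4\widehat K/\alpha)$ cover all change points simultaneously with probability at least $1-\alpha-1/(np)$. The number $K$ may be zero or may diverge.

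**Corollary 3.2. (Nearly linear time)** Take $S=p$. If $L\ge C\zeta$ and $L\Delta_j^2\ge C(p+k\zeta)$ for all $j$, the change points are found in time $\widetilde O(np)$, with errors $O_P\{\min(k,p)/\Delta_j^2\}$.

**Remark 3.3.** The nodewise coefficients are the off-diagonal entries of $-\operatorname{diag}(\Omega)^{-1}\Omega$, so Assumption A gives $p\psi_j^2\le C\Delta_j^2$. In the setting of WLZL, $k\le p(s_*+1)$. Their signal condition therefore implies that of Corollary 3.2 for large $n\vee p$. Our error is then $O_P(\psi_j^{-2})$, and the bound improves by a factor $p/k$ when $k<p$.

### 3.3 Main Result II: Inference of Change Points

Let $\ddot\eta_j$ be the maximum likelihood estimator of $\eta_j$ when all other parameters are known. Put $\mathcal I_j=\frac12\langle\Theta_j,\Sigma(j+1)-\Sigma(j)\rangle\asymp\Delta_j^2$, and let $\mathbb B$ be a two-sided Brownian motion.

**Theorem 3.4. (Oracle limit law)** In addition to the conditions of Theorem 3.1, suppose that $k\le S$, $L/\zeta^5\to\infty$, $\Delta_j\to0$ and
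$$\frac{L\Delta_j^2}{k\,(\zeta+p^2/S)}\to\infty.\tag{3.2}$$
If $q\to\infty$ slowly enough, Steps 1–3 use time $\widetilde O(nS)$, memory $\widetilde O(S)$ and $O(q)$ crossings. Moreover,
$$\mathcal I_j(\check\eta_j-\ddot\eta_j)\to_P0,\qquad \widehat{\mathcal I}_j(\check\eta_j-\eta_j)\Rightarrow\mathop{\arg\max}_{r\in\mathbb R}\{\mathbb B(r)-|r|/2\}.$$

The quantiles of this law give confidence intervals with the same asymptotic length as those based on $\ddot\eta_j$.

### 3.4 Main Result III: Optimality

Let $\mathcal P$ be the class of models (1.1) that satisfy Assumptions A–C and have all $\Delta_j\ge\Delta$. Put $\mathcal E=L\Delta^2$.

**Theorem 3.5. (Lower bounds)** There are absolute constants $c,a_0,p_0$ such that the following holds for $p\ge p_0$, $k\ge4$ and $n\ge4L$.

(1) If $\mathcal E\le c\min(k,p)$, every estimator has $\sup_{\mathcal P}\mathbb P(\widehat K\ne K)\ge1/4$.

(2) If $\Delta\le p^{-a_0}$ and $1\le\mathcal E\le cp^2/(\ell S)$, the same holds for every $(S,\ell)$-algorithm.

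(3) Suppose that $\Delta\le p^{-a_0}$, $k\le S$ and $\mathcal E\ge k+p^2/S$. For every $(S,\ell)$-algorithm there is a model in $\mathcal P$ with $K=1$ under which, with probability at least $1/4$, either $\widehat K\ne1$ or
$$|\widehat\eta_1-\eta_1|\ge\frac c{\Delta^2}\Big(1+\frac{kp^2}{\ell S\mathcal E\log^3p}\Big).$$

Table 1 collects the resulting orders.

*Table 1: Optimal orders for $k\le p$ and small jumps, up to logarithms, and the time in which they are attained.*

| Memory | Time | $\mathcal E$ needed to detect | Error $\times\,\Delta^2$ | $\mathcal E$ needed for oracle accuracy |
|---|---|---|---|---|
| $p$ | $np$ | $p$ | $1+kp/\mathcal E$ | $kp$ |
| $S$ | $nS$ | $k+p^2/S$ | $1+kp^2/(S\mathcal E)$ | $kp^2/S$ |
| $p^2$ | $np^2$ | $k$ | $1$ | $k$ |

Take $k\asymp p$ and $\mathcal E\asymp p\zeta$. Then memory times optimal error equals $p^2/\Delta^2$, up to logarithms, throughout $p\le S\le p^2$. The rate $p/\Delta^2$, which corresponds to the rate of WLZL, is the best possible with linear memory. Quadratic memory improves it by a factor of about $p$.

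**Remark 3.6.** Part (1) is a standard second moment bound in the style of Cai and Ma (2013). Part (2) is essentially the bound of Dagan and Shamir (2018), and it follows from our argument in a few lines. Part (3) is new.

Its proof first shows that the likelihood of the memory contents is nearly quadratic, as in adaptive sensing (Arias-Castro et al., 2013). The memory bounds the trace of the information matrix, as in Barnes et al. (2020). The main step, Lemma B.2, then shows that a linear functional of the changed edges cannot be estimated substantially better than by finding those edges one at a time.

**Remark 3.7.** Some smallness of $\Delta$ is unavoidable, since a jump of constant size in one entry can be found by storing $O(\zeta)$ observations and trying all pairs. We have not optimized $a_0$, so parts (2) and (3) concern records of length at least a large power of $p$. The upper bounds and part (1) also hold when $p\gg n$. Our computational lower bounds concern memory, and we claim none for time.

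## 4 Summary

Multiple change points in a GGM can be found without fitting a graph. For bounded degree, this takes nearly linear time at nearly the minimax signal strength. Accurate dating costs more: the optimal error exceeds the oracle error by the factor $1+kp^2/(SL\Delta^2)$, up to logarithms, and the oracle limit law is attainable under (3.2). The optimal error for $k>S$ and the tradeoff for large jumps are not settled here.

## Appendix A: Proofs of the Upper Bounds

**Lemma A.1.** Let $\Sigma,\Sigma'$ have eigenvalues in $[1/M,M]$, let $\Theta$ have support $U$, and put $D=\Sigma\Theta\Sigma'$. Then
$$M^{-2}\|\Theta\|\le\|D_U\|\le\|D\|\le M^2\|\Theta\|.$$

*Proof.* We have $\|D_U\|\|\Theta\|\ge\langle D,\Theta\rangle=\|\Sigma^{1/2}\Theta\Sigma'^{1/2}\|^2\ge M^{-2}\|\Theta\|^2$. The other bounds are immediate. ∎

**Lemma A.2.** Put $\alpha_0=M^{-4}/2$. Suppose that $S\ge p$, $\|\widehat D-D\|_\infty\le\lambda$, $|U|\le k$, $\|D_U\|\ge\alpha_0\|D\|$ and $\|D\|^2\ge C\lambda^2\{k+p^2/(S\zeta)\}$. With probability at least $1-(np)^{-3}$ over its labels, SEARCH returns $W$ with
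$$\|W_U\|^2\ge\frac{c\|D\|^2}R,\qquad R=1+\frac kS+\frac{kp^2\lambda^2}{S\zeta\|D\|^2}.$$

*Proof.* Rescale so that $\|D\|=1$. Remove from $U$ the entries with
$$D_{ab}^2\le\frac{\alpha_0^2}8\max\Big\{\frac1k,\frac{\|D_{a\cdot}\|^2}p,\frac{\|D_{\cdot b}\|^2}p\Big\}.$$
Their squares sum to at most $3\alpha_0^2/8$. Divide the remaining entries into $O(\zeta)$ levels $U_d=\{d<D_{ab}^2\le2d\}$, with $d$ a power of $1/2$. Remove the levels whose squares sum to less than $c/\zeta$. The remaining squares sum to at least $\alpha_0^2/2$.

Fix a remaining level. It has $d\ge c/k$ and $|U_d|\ge c/(d\zeta)$. Its entries satisfy $|D_{ab}|\ge4\lambda$, so $|\widehat D_{ab}|\ge\frac34|D_{ab}|>2\lambda$. Each is therefore retained if it is proposed.

Let $r$ be the least power of two that is at least
$$\max\Big\{1,\ \frac{1+\lambda^2p^2}{dS\zeta^2}\Big\}.$$
The bound $d\ge c/k$ gives $r\le CR$. Together with $\lambda^2\le d$, it gives $r\le Cp\le\mathcal B$. Since $\lambda^2p^2\le S\zeta$, we also have $\mu:=|U_d|/r\ge c$.

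Condition on $(a,b)\in U_d$ being sampled. Another entry lies in the same cell with probability $1/\mathcal B$ if it shares a row or column with $(a,b)$, and with probability $1/(r\mathcal B)$ otherwise. The sign products of distinct entries are orthogonal. Hence the contribution of the other entries to any sum of this cell has second moment at most
$$\frac{\|\widehat D_{a\cdot}\|^2+\|\widehat D_{\cdot b}\|^2}{\mathcal B}+\frac{\|\widehat D\|^2}{r\mathcal B}\le\frac{Cpd}{\mathcal B}+\frac{2(1+\lambda^2p^2)}{r\mathcal B}\le\frac{Cd}{C_1\zeta}.$$
The cell has $O(\zeta)$ sums. For $C_1$ large, Chebyshev's inequality shows that, with probability at least $1/2$, all these contributions are below $|\widehat D_{ab}|/2$ in modulus. The cell then proposes $(a,b)$.

Let $Y$ count the entries of $U_d$ that are sampled and proposed by their own cell. Then $\mathbb EY\ge\mu/2$. Pairwise independence of the sampling gives $\mathbb EY^2\le\mu+\mu^2$. By the Paley–Zygmund inequality, $Y\ge\mu/4$ with probability at least $c$. The repetitions ensure that, with the stated probability, a fraction $c/R$ of every remaining level is retained. Summing over levels proves the lemma. ∎

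### A.1 Proof of Theorem 3.1

By Bernstein's inequality, with probability at least $1-(np)^{-2}$ every block satisfies
$$\|\widehat\Sigma_i-\mathbb E\widehat\Sigma_i\|_\infty\le\lambda/4.\tag{A.1}$$
Give each potential call of SEARCH its own labels. Under (A.1), a call comparing two blocks of one segment returns zero.

For a call comparing blocks of segments $j$ and $j+1$, the mean difference is $D=\Sigma(j)\Theta_j\Sigma(j+1)$. As $\lambda^2\asymp\zeta/L$, Lemma A.1 and (3.1) give the hypotheses of Lemma A.2, which yields $\|W\|^2\ge c/\varepsilon_j$. Let $\mathcal A$ be the event that (A.1) and these at most $2n$ conclusions hold.

Let $\eta_j\in I_{i_j}$. The five blocks before $I_{i_j}$ lie in segment $j$, the five after it lie in segment $j+1$, and $i_{j+1}\ge i_j+6$. On $\mathcal A$, an alarm at $i$ requires $|i-i_j|\le1$ for some $j$, and an alarm is certain at $i_j$. By induction, the $j$th alarm occurs at $i_j-1$ or $i_j$, and the scan resumes at $i_j+2$ or $i_j+3$. This proves (1). It also shows that $\eta_j$ is at distance at least $w$ from the ends of the range in (2.1).

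Fix one of these two alarm indices. Condition on the labels and on its two outer blocks, assumed to satisfy (A.1). The variables $y_t$ are then independent. Nonzero entries of $W$ exceed $2\lambda$ in modulus, so
$$|\langle W,\widehat\Sigma_\pm-\mathbb E\widehat\Sigma_\pm\rangle|\le\|W\|^2/8,\qquad\langle W,\widehat\Sigma_+-\widehat\Sigma_-\rangle=\|W\|^2.$$
Thus $\mathbb Ey_t\ge3\|W\|^2/8$ after the change, and $\mathbb Ey_t\le-3\|W\|^2/8$ before it.

For a Gaussian quadratic form,
$$\log\mathbb Ee^{\pm\gamma(y_t-\mathbb Ey_t)}\le2\gamma^2M^2\|W\|^2\qquad\text{if }0\le\gamma M\|W\|\le1/4.$$
Take $\gamma^{-1}=16M^2\max(1,\|W\|)$. A drift of $\|W\|^2/4$ already gives $\mathbb Ee^{-\gamma y_t}\le e^{-\nu}$ after the change, where $\nu=\gamma\|W\|^2/8$.

If $\widehat\eta_j\ge\eta_j+x/\nu$, then some sum of at least $x/\nu$ terms starting at $\eta_j+1$ is nonpositive. Ville's maximal inequality bounds this probability by $e^{-x}$. The left side is symmetric. A union bound over the two alarm indices proves (2).

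There are $O(n/w)$ calls, each with $O(w)$ rank-one terms, and each gap lies in the range of $O(1)$ calls. This gives the bounds on time and crossings.

For the count of bits, clip the data at $\pm np$ and round them to multiples of $(np)^{-10}$. Under (A.1) the clipping is inactive. Rounding changes the entries of $\widehat\Sigma_i$ by $o(\lambda)$ and each $y_t$ by $o(\|W\|^2)$, which the slack above absorbs. All stored numbers then have $O(\zeta)$ bits. ∎

### A.2 Proof of Theorem 3.4

Fix either possible alarm index and drop the subscript $j$. Write $\Sigma=\Sigma(j)$, $D=\Sigma(j+1)-\Sigma$ and
$$f_v=\|\Sigma^{1/2}(\Theta-\widehat\Theta_v)\Sigma^{1/2}\|^2.$$
First keep $q$ fixed. Given the earlier rounds, $\widehat D_v$ has mean
$$D_v=\Sigma(\Theta-\widehat\Theta_v)\Sigma+\Xi,\qquad \Xi=\Sigma\Theta D,\quad\|\Xi\|\le C\Delta^2.$$

As long as $\|\widehat\Theta_v\|\le1$, the summands of each entry of $\widehat D_v$ are Gaussian polynomials of degree at most four with bounded second moments. Truncation at $C\zeta^2$, Bernstein's inequality and $L/\zeta^5\to\infty$ give $\|\widehat D_v-D_v\|_\infty\le\lambda\sqrt{q+1}$ with probability tending to one. Then $\langle W_v,D_v\rangle\ge\|W_v\|^2/2$, and
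$$f_{v+1}\le f_v-\frac{\langle W_v,D_v-\Xi\rangle}{M^2}+\frac{\|W_v\|^2}{4M^2}\le f_v-\frac{\|W_v\|^2}{8M^2}+C\Delta^4.$$
In particular, $\|\widehat\Theta_v\|=O(\Delta)$ in all rounds.

Fix $\epsilon>0$ and suppose that $f_v\ge\epsilon\Delta^2$. The support $U$ of $\Theta-\widehat\Theta_v$ has at most $2^vk$ elements. By Lemma A.1, $\Delta\to0$ and (3.2), Lemma A.2 eventually applies to $D_v$ with $R\le3$. It gives $\|W_v\|^2\ge cf_v$, with $c$ independent of $\epsilon$ and $q$. Hence
$$f_q\le\{C(1-c)^q+2\epsilon\}\Delta^2$$
with probability tending to one. If $q\to\infty$ slowly enough, with $2^q\le\zeta$, it follows that $\|\widehat\Theta_q-\Theta\|=o_P(\Delta)$. The resource bounds follow as before.

The unused parts estimate $\langle W,\Sigma(j)\rangle$ and $\langle W,\Sigma(j+1)\rangle$ with error $O_P(\Delta\sqrt{q/L})=o_P(\Delta^2)$. Thus $\widehat{\mathcal I}/\mathcal I\to_P1$.

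The log-likelihood ratio of one observation $x$ is $\frac12x^\top\Theta x$ plus a constant. On the two sides of the change it has mean $\pm\mathcal I/2+O(\Delta^3)$, variance $\mathcal I+O(\Delta^3)$ and fourth moment $O(\Delta^4)$. Given the outer blocks and the labels, the $y_t$ differ from these ratios by independent variables whose means and variances are $o_P(\Delta^2)$.

Center both partial-sum processes at $\eta$ and rescale time by $\mathcal I$. By Kolmogorov's inequality, their difference vanishes uniformly on compact sets. By the invariance principle, both converge to $|r|/2-\mathbb B(r)$. Their minimizers are tight by the Hájek–Rényi inequality, and the limit has a unique minimizer. The argmax theorem gives both assertions. The first assertion holds for each of the two alarm indices, so the random choice between them has no effect. ∎

## Appendix B: Proof of Theorem 3.5

In this appendix constants are absolute, and $o(1)$ is uniform as $p\to\infty$.

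### B.1 Proof of part (1)

Put $d=\lfloor\min(k/4,p/2)\rfloor$ and $\rho^2=c_1/L$, with $c_1$ small. Under the null, all covariances equal $I$. Under the alternative, the first $L$ observations have cross-covariance $\rho O$ between two groups of $d$ nodes, where $O$ is a uniform signed permutation matrix. The precision matrix changes in $4d$ entries, by at least $2d\rho^2\ge\Delta^2$ in squared norm.

The mixture likelihood ratio has second moment $\mathbb E\det(I-\rho^2O)^{-L}$. A cycle of length $i$ contributes the factor $(1\pm\rho^{2i})^{-L}$, whose average over the sign is at most $1+CL^2\rho^{4i}$. The joint factorial moments of the cycle counts are at most those of independent Poisson variables with means $1/i$. The second moment is therefore at most
$$\exp\Big(\sum_{i\ge1}CL^2\rho^{4i}/i\Big)\le2.$$
The total variation distance is at most $1/2$, which proves (1). ∎

### B.2 The likelihood of the memory contents

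Index the $N=\binom p2$ pairs of nodes by $e$, and also write $e$ for the corresponding unit vector in $\mathbb R^N$. For $A\in\{0,1\}^N$, let $\Omega_A$ have unit diagonal and off-diagonal entries $-\rho A_e$, where $\rho\le3\Delta$. Put $z(x)=(x_ax_b)_{a<b}$.

Let $J=p^{a_0}$, where $a_0$ is a large integer. Exponents $C$ below do not depend on $a_0$. In parts (2) and (3) we have $L\ge J^2$. Put $n_0=\lceil L/J\rceil$ and $L'=Jn_0\le2L$.

Let the first $L'$ observations have precision matrix $\Omega_A$, and split them into $J$ batches of size $n_0$. Define
$$Z_j=n_0^{-1/2}\sum_{t\in\text{batch }j}z(X^t),\qquad\kappa=L'\rho^2,\qquad\beta=\sqrt{\kappa/J}.$$
We shall have $\kappa\le16p^2$ and $\ell S\le p^2$.

Condition each batch on $\|Z_j\|\le p^2$. By Bernstein's inequality, this changes each joint law by at most $2JNe^{-cp}=o(1)$ in total variation. Call the conditioned laws $P_A$. Relative to $P_0$, a batch has density
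$$\varphi_A(Z)=e^{\beta\langle A,Z\rangle}\big/\mathbb E_0e^{\beta\langle A,Z\rangle}.$$
We use this formula to define $P_A$ for all $A\in\{0,\dots,g\}^N$, where $g=\lceil\log p\rceil$. For these $A$ we have $|\langle A,Z\rangle|\le p^4$. By sign symmetry, $\mathbb E_0Z=0$.

Fix the algorithm's seed and all observations after time $L'$. Add two bits to the state to record the test decision that will be based on its output. Whenever the head leaves a batch or halts in it, record the state and the direction of exit.

After padding, this *transcript* has $\bar u=2\ell J$ messages, each of at most $5S$ bits. It determines the decision. Let $\mathcal F_u$ be the $\sigma$-field of the first $u$ messages, and let $\Lambda_A(u)=dP_A/dP_0$ on $\mathcal F_u$.

Given $\mathcal F_{u-1}$, message $u$ depends only on one batch $j=j(u)$, whose index is known. So every atom of $\mathcal F_u$ is a product set. The batches are conditionally independent given $\mathcal F_u$, and step $u$ changes the conditional law of batch $j$ only. Define
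$$\delta_u=\beta\{\mathbb E_0(Z_j|\mathcal F_u)-\mathbb E_0(Z_j|\mathcal F_{u-1})\},\qquad h(u)=\sum_{i\le u}\delta_i,\qquad Q(u)=\sum_{i\le u}\delta_i\delta_i^\top.$$

**Lemma B.1.** There is a set $\mathcal G$ of transcripts with the following properties.

(i) On $\mathcal G$, for all $u$ and all $A\in\{0,\dots,g\}^N$,
$$\big|\log\Lambda_A(u)-\langle A,h(u)\rangle+\tfrac12A^\top Q(u)A\big|\le J^{-1/4}.$$

(ii) On $\mathcal G$, $\operatorname{tr}Q(\bar u)\le C\kappa\ell S+1$ and $\|Q(\bar u)\|_{\rm op}\le4\kappa+1$.

(iii) Let $V$ be a product of at most $p$ factors $\Lambda_A(\tau)^{\pm1}$, where $A$ and the stopping time $\tau$ may vary between factors. Then $\mathbb E_0(V;\mathcal G^c)\le1/J$.

*Proof.* We have $\varphi_A(Z)=1+\beta\langle A,Z\rangle+O(p^C/J)$. Therefore
$$\frac{\Lambda_A(u)}{\Lambda_A(u-1)}=\frac{\mathbb E_0\{\varphi_A(Z_j)|\mathcal F_u\}}{\mathbb E_0\{\varphi_A(Z_j)|\mathcal F_{u-1}\}}=1+\langle A,\delta_u\rangle+r_u,$$
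where $r_u$ is a $P_0$-martingale difference with $|r_u|\le p^C/J$. The logarithm of this ratio is
$$\langle A,\delta_u\rangle-\tfrac12\langle A,\delta_u\rangle^2+r_u+O(p^CJ^{-3/2}).$$
Azuma's maximal inequality and a union bound over $A$ give (i), outside probability $2(g+1)^N\exp(-J^{1/2}p^{-C})$.

Put $v_j(u)=\mathbb E_0(Z_j|\mathcal F_u)$ and $v_j=v_j(\bar u)$. The process $Q(u)-\beta^2\sum_jv_j(u)v_j(u)^\top$ is a martingale with increments $O(p^C/J)$. Outside probability $\exp(-Jp^{-C})$, all its final entries are at most $1/N$ in modulus. For (ii), it thus suffices to bound the trace and the norm of $\sum_jv_jv_j^\top$.

For the trace, the Gaussian determinant formula gives $\mathbb E_0e^{\langle x,Z\rangle}\le2e^{\|x\|^2}$ when $\|x\|\le\sqrt{n_0}/3$. The factor 2 accounts for the conditioning. Let the transcript correspond to the product set $\prod_jR_j$. Jensen's inequality with $x=v_j/2$ gives
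$$\|v_j\|^2\le4\log\{2/P_0(R_j)\}.$$
There are at most $2^{5S\bar u}$ transcripts. Those of probability below $2^{-10S\bar u}$ have total probability at most $2^{-5S\bar u}$. All others satisfy $\sum_j\|v_j\|^2\le C\ell SJ$.

For the norm, note that
$$\sum_jv_jv_j^\top\preceq\mathbb E_0\Big(\sum_jZ_jZ_j^\top\Big|\mathcal F_{\bar u}\Big),\qquad\mathbb E_0ZZ^\top\preceq2I.$$
By Hoeffding's inequality applied entrywise, $\|\sum_jZ_jZ_j^\top\|_{\rm op}\le3J$ outside probability $\exp(-Jp^{-C})$. This norm never exceeds $Jp^4$. By Markov's inequality, its conditional expectation is at most $4J$, outside probability $p^4\exp(-Jp^{-C})$. This proves (ii).

For $a_0$ large, these bounds give $P_0(\mathcal G^c)\le\exp(-J^{1/3})$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E_0\Lambda_A(\tau)^{\pm2p}\le\{\mathbb E_0\varphi_A(Z)^{\pm2p}\}^J\le\exp(p^C).$$
The Cauchy–Schwarz and Hölder inequalities now give (iii). ∎

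### B.3 What a transcript reveals about a linear functional

**Lemma B.2.** Let $A\in\{0,1\}^N$ have independent coordinates with odds $o_e=\mathbb P(A_e=1)/\mathbb P(A_e=0)\le\bar o$, and let the batches have law $P_A$. If $\kappa\ge1$, then for every $s\in\mathbb R^N$,
$$\operatorname{Var}\,\mathbb E(\langle s,A\rangle|\mathcal F_{\bar u})\le C\|s\|_\infty^2\,\kappa\,(\bar o\,\ell S+\bar o^2N)\log^2p.$$

*Proof.* **Step 1: Stopping each coordinate.** Let $\tau_e$ be the first $u$ with $Q_{ee}(u)\ge1/g$, or $\bar u$ if there is none. Let $H_e$ indicate that this level is reached. Both depend only on the transcript. The increments are small, so $Q_{ee}(\tau_e)\le2/g$.

With $B=A-A_ee$, define
$$T_e=\frac{\Lambda_{B+e}(\tau_e)}{\Lambda_B(\tau_e)},\qquad\xi_e=(1-A_e)o_eT_e,\qquad Y_e=A_e-\xi_e.$$
For any function $F$ of $A$ and the transcript up to $\tau_e$, a change of measure gives $\mathbb E\{A_eF(A)\}=\mathbb E\{\xi_eF(A+e)\}$. This is a discrete Georgii–Nguyen–Zessin formula. Equivalently,
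$$\mathbb E\{Y_eF(A)\}=\mathbb E[\xi_e\{F(A+e)-F(A)\}].\tag{B.1}$$

On $\{H_e=0\}$ we have $\tau_e=\bar u$. Hence (B.1) shows that $\mathbb E\{Y_e(1-H_e)|\mathcal F_{\bar u}\}=0$. Also,
$$(1+o_e)(A_e-\mathbb EA_e)=Y_e+(1-A_e)o_e(T_e-1).$$
Put $s'_e=s_e/(1+o_e)$. The variance in the lemma is thus at most $2\mathbb EV_1^2+2\mathbb EV_2^2$, where
$$V_1=\sum_es'_e(1-A_e)o_e(T_e-1),\qquad V_2=\sum_es'_eH_eY_e.$$

**Step 2: Diagonal terms.** On $\mathcal G$, Lemma B.1(i) gives
$$T_e^g\le e^{g+o(1)}\,\Lambda_{B+ge}(\tau_e)/\Lambda_B(\tau_e).$$
With (iii), this yields $\mathbb E_BT_e^g\le2e^g$. Therefore $\mathbb E_BT_e^2\le C$ and $\mathbb E_B(T_e;T_e>e^3)\le Cp^{-2}$. In particular $\mathbb E\xi_e^2\le C\bar o^2$, and the diagonal terms of $\mathbb EV_1^2$ sum to at most $C\|s\|_\infty^2\bar o^2N$.

Next, $\mathbb E(H_eY_e^2)=\mathbb E(H_e\xi_e)+\mathbb E(H_e\xi_e^2)$. Since $\sum_eH_e\le g\operatorname{tr}Q(\bar u)$, parts (ii) and (iii) give
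$$\sum_e\mathbb E(H_e\xi_e)\le C\bar o\Big(\mathbb E\sum_eH_e+1\Big)\le C\bar o\,g\kappa\ell S.$$
So all diagonal terms obey the claimed bound.

**Step 3: Off-diagonal terms.** Let $e\ne f$ and $\tau=\tau_e\wedge\tau_f$. For $A$ with $A_e=A_f=0$, put
$$G_{ef}=1-\frac{\Lambda_{A+e+f}(\tau)\,\Lambda_A(\tau)}{\Lambda_{A+e}(\tau)\,\Lambda_{A+f}(\tau)}.$$
The ratios defining $T_e$ and $T_f$ are $P_A$-martingales, and one of them is already stopped at $\tau$. Optional stopping of the other gives
$$\mathbb E_A\{T_eT_f(1-G_{ef})\}=\mathbb E_A\{\Lambda_{A+e+f}(\tau)/\Lambda_A(\tau)\}=1.$$
Hence $\mathbb E_A\{(T_e-1)(T_f-1)\}=\mathbb E_A(T_eT_fG_{ef})$. The $(e,f)$ term of $\mathbb EV_1^2$ is therefore $s'_es'_f\,\mathbb E(\xi_e\xi_fG_{ef})$.

For $V_2$, apply (B.1) at coordinate $f$ to $F=Y_eH_eH_f\mathbf 1\{\tau_e\le\tau_f\}$. On this event, $Y_e(A+f)-Y_e(A)=\xi_eG_{ef}$. On $\{\tau_f<\tau_e\}$, exchange the roles of $e$ and $f$. The $(e,f)$ term of $\mathbb EV_2^2$ is thus $s'_es'_f\,\mathbb E(H_eH_f\xi_e\xi_fG_{ef})$.

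Both off-diagonal sums have the form $\mathbb E\sum_{e\ne f}x_ex_fG_{ef}$, with $\mathbb E\|x\|^2\le C\|s\|_\infty^2\bar o^2N$. By (iii), the event $\mathcal G^c$ contributes at most $2\|s\|_\infty^2\bar o^2N^2/J$. On $\mathcal G$, part (i) gives
$$G_{ef}=1-\exp(-\widetilde Q_{ef})+O(J^{-1/4}),\qquad\widetilde Q_{ef}=Q_{ef}(\tau_e\wedge\tau_f).$$
Since $NJ^{-1/4}\le1$, it remains to show that the matrix with entries $1-\exp(-\widetilde Q_{ef})$ has operator norm at most $C\kappa\log^2p$ on $\mathcal G$.

**Step 4: The operator norm.** Let $\Gamma$ be the matrix with rows $\delta_u^\top$, so that $\Gamma^\top\Gamma=Q(\bar u)$. Let $\widetilde\Gamma$ keep its entries with $u\le\tau_e$. Then $\widetilde Q=\widetilde\Gamma^\top\widetilde\Gamma$.

We use the Rademacher–Menshov decomposition. Order the columns by decreasing $\tau_e$. Each row keeps an initial interval of columns, which is a disjoint union of dyadic intervals, at most one of each length. For a fixed length, the retained entries form submatrices of $\Gamma$ with disjoint rows and disjoint columns. Together they have norm at most $\|\Gamma\|_{\rm op}$. Summing over lengths and using (ii) gives
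$$\|\widetilde Q\|_{\rm op}\le C\kappa\log^2p.$$

The matrix $\widetilde Q$ is positive semidefinite with diagonal at most one. By Schur's inequality, each of its entrywise powers has norm at most $\|\widetilde Q\|_{\rm op}$. Summing the exponential series completes the proof. ∎

### B.4 Proof of part (2)

Take $\rho^2=\Delta^2/2$, so that $\kappa\le\mathcal E$. The hypothesis gives $\ell S\le p^2$ and $\kappa\le p^2$. Let the observations after $L'$ be standard Gaussian. Then $A=0$ gives no change, and $A=e$ gives one change of size $\Delta$.

By Lemma B.1 and the deterministic bound $\operatorname{tr}Q(\bar u)\le p^C$,
$$x:=\frac1N\sum_e\mathbb E_0h_e(\bar u)^2=\frac{\mathbb E_0\operatorname{tr}Q(\bar u)}N\le\frac{C\mathcal E\ell S+2}N.$$
The total variation distance between the two transcript laws is $\mathbb E_0\{1-\Lambda_e(\bar u)\}_+$. By Lemma B.1(i), its average over $e$ is at most $\sqrt x+x/2+o(1)$. For $c$ small, some $e$ has distance below $1/4$. This proves (2). ∎

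### B.5 Proof of part (3)

Take a known change of size $\Delta$ in one edge, placed at $L$ or at $L+\lfloor c_1/\Delta^2\rfloor$. The two laws have Kullback–Leibler divergence $O(c_1)$, which gives the lower bound $c/\Delta^2$.

It remains to prove the second term. We may assume that $\mathcal E\le kp^2/(\ell S)$ and that $k$ exceeds a large constant, since otherwise this term is $O(\Delta^{-2})$. In particular, $\ell S\le p^2$.

Let the $A_e$ be independent Bernoulli variables with mean $\epsilon=k/(8N)$, and take $\rho^2=8\Delta^2/k$. Then $1\le\kappa\le16\mathcal E/k\le16p^2$. With probability at least $0.95$ we have $k/16\le\sum_eA_e\le k/2$. In that case, a change from $\Omega_A$ to $I$ is allowed in $\mathcal P$.

For a small constant $c_1$, put
$$m=\Big\lfloor\frac{c_1p^2}{\rho^2\,\ell S\mathcal E\log^3p}\Big\rfloor,\qquad\theta=\rho\sqrt m.$$
Our assumptions give $p\le m\le L$ and $\theta^2\le c_1/\log^3p$. Let the change from $\Omega_A$ to $I$ occur at $L'$ under $\mathsf H_0$, and at $L'+m$ under $\mathsf H_1$. We bound the distance between the two joint laws of the transcript, the seed and all observations after $L'$.

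Put
$$y=m^{-1/2}\sum_{L'<t\le L'+m}z(X^t),\qquad s_e=\theta y_e-\theta^2/2.$$
Uniformly in $A$, we have $\frac m2\log\det\Omega_A=-\theta^2\|A\|^2/2+O(\rho p^3)$. Given $A$, the likelihood ratio of $\mathsf H_1$ to $\mathsf H_0$ is therefore $\exp\{\langle s,A\rangle+o(1)\}$.

For $\gamma\in[0,1]$, let $\pi_\gamma$ be the product prior whose odds are the original odds multiplied by $e^{\gamma s_e}$. Let $\Pi_\gamma$ be the resulting law of the transcript, with the seed and the later observations held fixed. Put $V=\mathbb E_{A\sim\pi_0}e^{\langle s,A\rangle}$. The total variation distance in question is at most
$$\mathbb E_{\mathsf H_0}|V-1|+\mathbb E_{\mathsf H_0}\operatorname{TV}(\Pi_1,\Pi_0)+o(1).\tag{B.2}$$

For the first term, $\mathbb E_{\mathsf H_0}V=1+o(1)$. Apply the same determinant expansion to $A+A'$, where $A'$ is an independent copy of $A$. It gives
$$\mathbb E_{\mathsf H_0}V^2=\mathbb E\,e^{\theta^2\langle A,A'\rangle+o(1)}\le e^{2N\epsilon^2\theta^2+o(1)}.$$
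Here $N\epsilon^2\theta^2\le c_1k^2/(S\mathcal E)\le c_1$. The first term of (B.2) is thus at most $C\sqrt{c_1}+o(1)$.

For the second term, Bernstein's inequality gives $\|s\|_\infty^2\le C\theta^2\log p\le1$ with $\mathsf H_0$-probability $1-o(1)$. On this event, every $\pi_\gamma$ has odds at most $Ck/p^2$.

The score of the family $\Pi_\gamma$ is the centered conditional expectation of $\langle s,A\rangle$ given the transcript. By Lemma B.2 and $k\le S$, its variance is at most
$$C\theta^2\,\frac{\mathcal E}k\Big(\frac{k\ell S}{p^2}+\frac{k^2}{p^2}\Big)\log^3p\le Cc_1.$$
Integrating over $\gamma$ gives $\operatorname{TV}(\Pi_1,\Pi_0)\le C\sqrt{c_1}$.

For $c_1$ small, (B.2) is at most $0.1$. Every test based on the algorithm's output then has error probabilities summing to at least $0.9$.

Suppose that, throughout $\mathcal P$, the algorithm reported a single change at distance less than $m/2$ from the true one with probability above $3/4$ whenever $K=1$. Comparing its first output with $L'+m/2$ would give a test with both error probabilities at most $0.3$, a contradiction. Finally,
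$$m\asymp\frac1{\Delta^2}\cdot\frac{kp^2}{\ell S\mathcal E\log^3p},$$
which proves (3). ∎

## References

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* **59**.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Bybee, L. and Atchadé, Y. (2018). Change-point computation for large graphical models. *Journal of Machine Learning Research* **19**.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**.

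Cormode, G. and Muthukrishnan, S. (2005). What's new: finding significant differences in network data streams. *IEEE/ACM Transactions on Networking* **13**.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Dette, H., Pan, G. and Yang, Q. (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association* **117**.

Gibberd, A. J. and Roy, S. (2017). Multiple changepoint estimation in high-dimensional Gaussian graphical models. arXiv:1712.05786.

Indyk, P. and Woodruff, D. P. (2005). Optimal approximations of the frequency moments of data streams. *STOC*.

Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research* **24**.

Kolar, M. and Xing, E. P. (2012). Estimating networks with jumps. *Electronic Journal of Statistics* **6**.

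Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2020). Optimistic search strategy: change point detection for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40**.

Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. *ICML*.

Pagh, R. (2013). Compressed matrix multiplication. *ACM Transactions on Computation Theory* **5**.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* **62**.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B* **80**.

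Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient oracle-based estimation and inference for multiple change points in high-dimensional Gaussian graphical models. Manuscript.

Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101**.
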